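# Adversarial Training Helps Transfer Learning via Principal Components of Optimal Transport

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adversarially trained networks often transfer better than ordinary ones. The existing explanation, for linear models, is a reduction in estimation error, and it disappears when source data are plentiful. We determine the representation that $\ell_2$-adversarial training selects in nonlinear networks with unlimited data. For a broad family of high-dimensional distributions, the first layer of every nearly optimal network is a soft-thresholded principal component analysis of the transport between the two classes. The attack radius sets the threshold through an explicit equation. This law holds for networks with a Lipschitz head of any depth. It also holds for two-layer ReLU networks on Gaussian classes with commuting covariances. There, a linear probe on the hidden layer reaches the Bayes error on target tasks for which standard training gives chance accuracy. Finally, with a Lipschitz head, the same representation is learned from the pseudo-labels of any balanced teacher that is slightly better than chance.

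## 1 Introduction

Training against small input perturbations tends to lower source accuracy, yet it often improves the features passed on to other tasks (Salman et al., 2020; Utrera et al., 2021). Deng et al. (2021) gave the first theoretical account of this effect. In their linear multi-task model, adversarial training thresholds noisy estimates of the task vectors, so the shared subspace is estimated more accurately.

That gain vanishes as the source sample grows, and it requires at least as many source tasks as shared dimensions. Their experiments suggest a further mechanism. The gain persists on all of ImageNet. It also survives pseudo-labels from a teacher with 44% top-1 accuracy, whereas their theory of pseudo-labeling needs a teacher that is almost always right. This leaves a basic question: *which representation does adversarial training select, once estimation error is out of the picture?*

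We answer with a formula. Pair each positive example $x_+$ with a negative example $x_-$ by a suitable optimal coupling, and put $A^2=\mathbb E(x_+-x_-)(x_+-x_-)^\top$. At attack radius $\varepsilon$, the first-layer weights satisfy
$$W^\top W\approx\frac{(A-\theta I)_+}{\operatorname{tr}(A-\theta I)_+},\qquad\text{where}\quad\|(A-\theta I)_+\|_F=2\varepsilon .$$
The adversary pulls paired points together, spending its budget to flatten the largest components of their difference to a common level $\theta$. The network must use all these components, because ignoring one frees budget for attacking the others.

Our **first contribution** is a proof of this formula for every nearly optimal network with a Lipschitz head (Theorem 1). The error bound does not involve width, depth or ambient dimension. In particular, a single binary task can produce a representation of high rank.

Our **second contribution** concerns two-layer ReLU networks with norm constraints on both layers. For Gaussian classes with commuting covariances, we prove the same formula. We also show that the selected components can be read linearly from the hidden activations (Theorem 2). The resulting gap from standard training is Bayes error against chance.

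Our **third contribution** explains why inaccurate pseudo-labels can suffice. The formula is unchanged when the labels come from a teacher with only an inverse-polynomial advantage, however its errors are placed (Theorem 3). Without the adversary, the student can instead learn the teacher's spurious feature.

**Related Work.** Allen-Zhu and Li (2021) and Xing et al. (2024) show that adversarial training purifies neurons in sparse coding models, with consequences for source and downstream robustness. Frei et al. (2023) and Li et al. (2025) analyze the non-robust solutions of standard training on clustered data. Mousavi-Hosseini et al. (2024) show that robust learning can ignore independent, irrelevant directions. Kumano (2026) studies transfer of robustness in linear transformers. To our knowledge, no earlier work gives the learned spectrum as a function of the attack radius in comparable generality.

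Coupling the classes to build an attack is due to Bhagoji et al. (2019) and Pydi and Jog (2020). Serrurier et al. (2021) connect Lipschitz classifiers with transport. Paty and Cuturi (2019) minimize the top eigenvalues of the displacement second moment, and their one-dimensional problem is the zero-radius endpoint of ours. We borrow the conditioning argument of Marton (1986), the use of concentration to construct attacks (Mahloujifar et al., 2019), and integral representations by ReLU units (Bach, 2017). Carmon et al. (2019) use pseudo-labels to improve robustness. The idea that expansion lets a robust student correct its teacher is due to Wei et al. (2021); our conclusion concerns the student's representation.

## 2 Preliminaries and model setup

**Notation.** We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm and $\|\cdot\|_*$ for the trace norm. For $V\succeq0$, let $\|z\|_V^2=z^\top Vz$. The positive part $(\cdot)_+$ acts on a symmetric matrix through its eigenvalues. The ReLU is $\sigma$, the standard normal distribution function is $\Phi$, and $\mathcal W_2$ is the quadratic Wasserstein distance. Constants hidden by $\lesssim$ and $O(\cdot)$ are universal, except under Assumption 2, where they may depend on the quantities held fixed.

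**Data generating processes.** There is one source task. Its label $y\in\{\pm1\}$ is uniform, and $x\in\mathbb R^p$ has conditional law $P_y$. For a coupling $\pi$ of $P_+$ and $P_-$, put
$$Z=x_+-x_-,\qquad A_\pi=(\mathbb E_\pi ZZ^\top)^{1/2}.$$
Fix $0<\varepsilon<\mathcal W_2(P_+,P_-)/2$. The *water level* $\theta>0$ is defined by
$$\min_\pi\|(A_\pi-\theta I)_+\|_F=2\varepsilon. \tag{1}$$
The left side is continuous, equals $\mathcal W_2(P_+,P_-)$ at $\theta=0$, and decreases strictly until it vanishes. Hence $\theta$ is unique.

**Assumption 1 (Concentration).** Some minimizing coupling in (1) has the form $(\Psi_+(g),\Psi_-(g))$, where $g$ is a standard Gaussian vector and both maps are $s$-Lipschitz. We take $s\ge\theta$, and write $A$ for the matrix of this coupling.

**Remark 1.** Assumption 1 holds in each of the following cases, as verified in Appendix A.

1. The classes are Gaussian, with arbitrary means and covariances.
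2. In a common orthonormal basis, both classes have independent centered coordinates, each a nondecreasing Lipschitz function of a scalar Gaussian. Then $A$ is diagonal, and its entries are the $\mathcal W_2$ distances between corresponding marginals.
3. The classes are centered Lipschitz images of Gaussians, supported on orthogonal subspaces. Then $A^2$ is the sum of their covariances.

Define
$$U=(A/\theta-I)_+,\qquad r=\operatorname{tr}U,\qquad G_*=U/r .$$
Let $d$ be the number of eigenvalues of $A$ above $\theta/2$, and set
$$\kappa=1+\frac dr,\qquad \eta=\frac s\theta\cdot\frac{\sqrt{(r+\|U\|_F^2)\log(2+r)}}{r}.$$
When $s,\|A\|=O(\theta)$ and $r\asymp d$, we have $\kappa=O(1)$ and $\eta=O(\sqrt{\log d/d})$. Our results are thus accurate when the classes differ along many directions.

**Loss functions.** Let $\mathcal F$ consist of all networks
$$f(x)=h(Wx),\qquad\|W\|_F\le1,\qquad h\text{ is 1-Lipschitz},$$
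with any number of rows in $W$. The head $h$ may have any depth. The subclass $\mathcal F_{\rm ReLU}$ consists of
$$f(x)=a_0+a^\top\sigma(Wx+b),\qquad\|W\|_F\le1,\quad\|a\|\le1,$$
with unrestricted width and biases. Such a network is *balanced* if $|a_j|=\|w_j\|$ for each row $w_j$ of $W$. Rescaling the units achieves this without changing $f$, and it is the scaling that weight decay selects.

As in Deng et al. (2021), we use the loss $-yf(x)$. Adversarial training therefore maximizes
$$M_\varepsilon(f)=\mathbb E\min_{\|\delta\|\le\varepsilon}yf(x+\delta).$$
Standard training is the case $\varepsilon=0$. Other losses are discussed in Remark 2.

**Problem Setup.** A network is *$\xi$-optimal* in a class if its objective is at least $1-\xi$ times the supremum over that class. We describe all such networks. We then freeze either $Wx$ or the hidden layer $\phi(x)=\sigma(Wx+b)$, and fit a linear classifier for a target task
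$$x=y\mu+z, \tag{2}$$
where $y$ is uniform and $z\sim N(0,I_p)$ is independent of $y$.

## 3 Adversarial Training Learns Principal Components

### 3.1 Representation learning algorithm

**Algorithm 1.** Input: the source distribution, a radius $\varepsilon$, a dimension $m$, and $n$ target examples.

- Step 1: Find a $\xi$-optimal network for $M_\varepsilon$.
- Step 2: Let $\hat Q$ project onto the leading $\min\{m,\operatorname{rank}W\}$ right singular vectors of $W$.
- Step 3: With $\hat\mu=n^{-1}\sum_iy_ix_i$, return $\hat\beta=\hat Q\hat\mu/\|\hat Q\hat\mu\|$.

Its excess target risk over the best unit linear predictor is $\mathcal R=\|\mu\|-\langle\hat\beta,\mu\rangle$.

### 3.2 How adversarial training determines the first layer

**Theorem 1.** There is a universal $c>0$ such that, under Assumption 1 with $\kappa\eta\le c$,
$$\sup_{f\in\mathcal F}M_\varepsilon(f)=(1+O(\eta))\,\frac\theta2 .$$
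Moreover, every $\xi$-optimal network in $\mathcal F$ satisfies
$$\|W^\top W-G_*\|_*\lesssim\sqrt{\kappa(\xi+\eta)} .$$

Since $G_*$ has trace one, this identifies the directions and weights of almost all of the first layer. In cases 2 and 3 of Remark 1, $A$ does not depend on $\varepsilon$. Increasing the radius lowers the optimal source margin $\theta/2$, and every component whose strength exceeds the new level enters $G_*$.

**Corollary 1.** In the setting of Theorem 1, run Algorithm 1 with $m=\operatorname{rank}G_*$. If the target mean is drawn independently, with $\mathbb E\mu\mu^\top\preceq\Lambda G_*$, then
$$\mathbb E\mathcal R\lesssim\sqrt\Lambda\,\bigl(\kappa(\xi+\eta)\bigr)^{1/4}+\sqrt{m/n}.$$

### 3.3 How adversarial training improves the hidden layer for transfer

The class $\mathcal F_{\rm ReLU}$ cannot in general reach the margin in Theorem 1, so it needs its own analysis. We consider a sequence of problems with $d\to\infty$.

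**Assumption 2 (Gaussian classes).** The laws are $P_\pm=N(0,\Sigma_\pm)$. The covariances commute, and their eigenvalues lie in a fixed compact subset of $(0,\infty)$. The level $\theta$ is fixed, and $r\gtrsim d$.

Here we use the coupling $x_\pm=\Sigma_\pm^{1/2}g$, for which $A=|\Sigma_+^{1/2}-\Sigma_-^{1/2}|$. The spectrum is otherwise arbitrary, as is $p$.

Let $\mathcal E$ be any subspace of dimension $\Omega(d)$ spanned by eigenvectors of $A$ whose eigenvalues exceed $\theta$ by at least a fixed constant. Such subspaces exist because $r\gtrsim d$ and $\|U\|=O(1)$. A *random target* is a task (2) with $\mu$ uniform on the sphere of fixed radius $\varrho>0$ in $\mathcal E$.

**Theorem 2.** Under Assumption 2, let $f$ be $\xi$-optimal in $\mathcal F_{\rm ReLU}$.

(a) Its first layer satisfies $\|W^\top W-G_*\|_*\lesssim\sqrt\xi+d^{-1/6}$.

(b) If $f$ is balanced and $\xi\to0$, there is an affine map $L$, whose linear part has norm $O(\sqrt d)$, such that
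$$\mathbb E_{x\sim N(0,I)}\|L(\phi(x))-Ux\|^2=o(d).$$

(c) Under the conditions of (b), a random target admits an affine classifier on $\phi$, with weight norm $O(\sqrt d)$, whose expected error tends to the Bayes error $\Phi(-\varrho)$.

Since $\mathbb E\|Ux\|^2\asymp d$, part (b) gives vanishing relative error. It does not follow from (a): a layer with one ReLU per eigenvector has the right Gram matrix but discards half of each coordinate's range. We construct a nonlinear attack that rules out such layers.

**Proposition 1.** Under Assumption 2, suppose that the largest eigenvalue of $A$ is simple. Every maximizer of $M_0$ in $\mathcal F_{\rm ReLU}$ has $\operatorname{rank}W=1$. On a random target, every classifier based on its features has expected error at least $1/2-O(d^{-1/2})$.

**Adversarial training versus standard training.** Let $\Sigma_-=I$ and $\Sigma_+^{1/2}=I+A$, where $A$ has $d$ nonzero eigenvalues evenly spaced in $(1,1+\tau]$ for a small fixed $\tau$. Standard training keeps one direction. At radius $\varepsilon\approx\tau\sqrt{q^3d/12}$, the matrix $G_*$ keeps a fraction $q$ of the directions, for any fixed $q\in(0,1]$.

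Robust accuracy alone does not explain this gain. Even at $q=1$, thresholding the norm of only $\lceil\tau^2d\rceil$ of these coordinates has robust accuracy tending to one. The remaining directions are selected because they improve the robust margin.

**Remark 2 (Other losses).** Fix a convex, Lipschitz, strictly decreasing loss, such as the logistic loss. Under Assumption 2, a network that minimizes its adversarial risk up to $o(1)$, in either class, is $o(1)$-optimal for $M_\varepsilon$. Theorems 1 and 2 therefore apply to it. For standard training in $\mathcal F_{\rm ReLU}$ with such a loss, $\operatorname{tr}(W^\top WA^2)=\|A\|^2-o(1)$ whenever a growing number of eigenvalues lie within $o(1)$ of $\|A\|$. Almost all the weight then stays at the top edge of the spectrum.

## 4 Pseudo-Labeling and Adversarial Training

Suppose now that the source labels are replaced by a teacher's predictions $\tilde y\in\{\pm1\}$. We allow any joint law of $(x,y,\tilde y)$ with
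$$\mathbb E\tilde y=0,\qquad\mathbb Ey\tilde y=\alpha>0 .$$
The teacher is thus balanced and has accuracy $(1+\alpha)/2$. Its errors may depend on $x$ in any way.

**Algorithm 2.** Run Algorithm 1 with $M_\varepsilon$ replaced by
$$\tilde M_\varepsilon(f)=\mathbb E\min_{\|\delta\|\le\varepsilon}\tilde yf(x+\delta).$$

**Theorem 3.** Under the conditions of Theorem 1, suppose that $\alpha\ge(2+r)^{-100}$. Every network that is $\xi$-optimal for $\tilde M_\varepsilon$ in $\mathcal F$ satisfies
$$\|W^\top W-G_*\|_*\lesssim\sqrt{\kappa(\xi+\eta)},$$
where $G_*$ is defined from the true classes. Hence Corollary 1 also holds for Algorithm 2.

The bound does not depend on the teacher's accuracy. The next result shows that the adversary is essential for this.

**Proposition 2.** Under Assumption 2, suppose that $\Sigma_\pm u=u$ for a unit vector $u$, so that $u^\top x$ is irrelevant to the label. For each $0<\alpha\le1/2$ there is a balanced teacher with accuracy $(1+\alpha)/2$ for which every maximizer of $\tilde M_0$ in $\mathcal F$ has $\|Wu\|^2\ge1-O(\alpha)$.

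With the same weak teacher, standard training puts nearly all its weight on one irrelevant direction, while adversarial training recovers $G_*$.

## 5 Discussion

Adversarial training changes the population-optimal representation in a way that can be computed. It selects the leading components of the transport between the classes, and the radius determines how many. In the model of Section 3.3, this benefits target tasks that depend on weaker differences between the source classes, which standard training discards.

**Limitations.** We study near-global optimizers for binary labels and $\ell_2$ attacks. We do not prove convergence of gradient methods or bound the source sample size; both sources of error must fit within $\xi$. The transfer guarantees are averages over target directions. Recovery from hidden activations is proved only under Assumption 2, and the pseudo-label theorem only for the full Lipschitz class.

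## References

- Z. Allen-Zhu and Y. Li (2021). Feature purification: how adversarial training performs robust deep learning. arXiv:2005.10190.
- F. Bach (2017). Breaking the curse of dimensionality with convex neural networks. *JMLR*.
- A. Bhagoji, D. Cullina and P. Mittal (2019). Lower bounds on adversarial robustness from optimal transport. *NeurIPS*.
- Y. Carmon, A. Raghunathan, L. Schmidt, P. Liang and J. Duchi (2019). Unlabeled data improves adversarial robustness. *NeurIPS*.
- Z. Deng, L. Zhang, K. Vodrahalli, K. Kawaguchi and J. Zou (2021). Adversarial training helps transfer learning via better representations. arXiv:2106.10189.
- S. Frei, G. Vardi, P. Bartlett and N. Srebro (2023). The double-edged sword of implicit bias. arXiv:2303.01456.
- S. Kumano (2026). Adversarially trained linear transformers are optimal robust in-context learners for Gaussian mixtures. arXiv:2610.07754.
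- M. Ledoux (2001). *The Concentration of Measure Phenomenon*. AMS.
- B. Li, Z. Pan, K. Lyu and J. Li (2025). Feature averaging: an implicit bias of gradient descent leading to non-robustness in neural networks. *ICLR*.
- S. Mahloujifar, D. Diochnos and M. Mahmoody (2019). The curse of concentration in robust learning. *AAAI*.
- K. Marton (1986). A simple proof of the blowing-up lemma. *IEEE Trans. Inform. Theory*.
- A. Mousavi-Hosseini, A. Javanmard and M. Erdogdu (2024). Robust feature learning for multi-index models in high dimensions. arXiv:2410.16449.
- F.-P. Paty and M. Cuturi (2019). Subspace robust Wasserstein distances. *ICML*.
- M. Pydi and V. Jog (2020). Adversarial risk via optimal transport and optimal couplings. *ICML*.
- H. Salman, A. Ilyas, L. Engstrom, A. Kapoor and A. Madry (2020). Do adversarially robust ImageNet models transfer better? *NeurIPS*.
- M. Serrurier et al. (2021). Achieving robustness in classification using optimal transport with hinge regularization. *CVPR*.
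- M. Talagrand (1996). Transportation cost for Gaussian and other product measures. *GAFA*.
- F. Utrera, E. Kravitz, N. B. Erichson, R. Khanna and M. Mahoney (2021). Adversarially-trained deep nets transfer better. *ICLR*.
- C. Wei, K. Shen, Y. Chen and T. Ma (2021). Theoretical analysis of self-training with deep networks on unlabeled data. *ICLR*.
- Y. Xing, X. Lin, Q. Song, Y. Xu, B. Zeng and G. Cheng (2024). Better representations via adversarial training in pre-training: a theoretical perspective. *AISTATS*.

# Appendix

**Outline.** Appendix A collects tools and verifies Remark 1. Appendices B and C prove Theorem 1 and its corollary. Appendix D treats ReLU networks, and Appendix E treats pseudo-labels.

## A Auxiliary results

Put
$$G=W^\top W,\quad T=U(I+U)^{-1},\quad Z'=(I+U)^{-1}Z,\quad D=\theta\sqrt{r+\|U\|_F^2}.$$
Let $B=\min(A/\theta,I)^2$, defined through eigenvalues. Direct calculation gives
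$$TZ=Z-Z'=UZ',\qquad\mathbb EZ'Z'^\top=\theta^2B,\qquad\mathbb E\|TZ\|^2=4\varepsilon^2,$$
$$\mathbb E\|Z\|_T^2=D^2=4\varepsilon^2+r\theta^2 .$$

**Lemma 1.** A coupling minimizes (1) if and only if it minimizes $\mathbb E\|Z\|_T^2$ over all couplings, with $T$ held at the value computed from that coupling.

*Proof.* The function $v\mapsto(\sqrt v-\theta)_+^2$ is convex and continuously differentiable, with derivative $(1-\theta/\sqrt v)_+$. Thus $C\mapsto\operatorname{tr}(C^{1/2}-\theta I)_+^2$ is convex, with gradient $T$ at $C=A^2$. The matrices $\mathbb E_\pi ZZ^\top$ form a convex set, and the claim is the first-order optimality condition. ∎

*Proof of Remark 1.* In case 1, replace a minimizer by the jointly Gaussian coupling with the same first two moments. In case 2, couple each coordinate monotonically and independently of the others. Then $T$ is diagonal and every $\mathbb EZ_l^2$ is minimal, so Lemma 1 applies. In case 3, take the product coupling. Then $T$ is block diagonal, so $\mathbb E\|Z\|_T^2$ is the same for all couplings. ∎

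We use the following standard facts (Ledoux, 2001; Talagrand, 1996).

- If $X$ is an $s$-Lipschitz function of a standard Gaussian, then $\operatorname{Var}X\le s^2$ and $\mathbb P(X-\mathbb EX\ge v)\le e^{-v^2/2s^2}$ for $v\ge0$.
- If $\gamma$ is the standard Gaussian law, then $\mathcal W_2(\gamma',\gamma)^2\le2\,\mathrm{KL}(\gamma'\|\gamma)$ for every law $\gamma'$.

Lifting a density through $\Psi_\pm$ and applying the second fact shows that
$$dP'/dP_\pm\le N\quad\Longrightarrow\quad\mathcal W_2(P',P_\pm)\le s\sqrt{2\log N}. \tag{3}$$

Set $\omega=(2+r)^{-101}$ and $t=C_0s\sqrt{\log(2+r)}$. Choose the universal constant $C_0$ so that $s\sqrt{2\log(2/\omega^2)}\le t/2$ and every $X$ as above satisfies
$$\mathbb P(|X-\mathbb EX|>t/2)\le\omega,\qquad\mathbb E(X-\mathbb EX-t/2)_+\le\omega s. \tag{4}$$
The definitions, together with $2\varepsilon=\theta\|U\|_F\ge\theta r/\sqrt d$, give
$$\frac{Dt}{r\theta^2}=C_0\eta,\qquad\frac{s}{2+r}\lesssim\theta\eta,\qquad\frac t\varepsilon\lesssim\sqrt\kappa\,\eta. \tag{5}$$
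In particular, $t\le\varepsilon/4$ when $\kappa\eta$ is small enough.

**Lemma 2 (Paired attacks).** For $f\in\mathcal F$, $e\ge0$ and any square-integrable random vector $\Delta$,
$$2M_e(f)\le\mathbb E\bigl[f(x_+-\Delta/2)-f(x_-+\Delta/2)\bigr]+\mathbb E(\|\Delta\|-2e)_+ .$$
The first expectation is at most $H=(\mathbb E\|W(Z-\Delta)\|^2)^{1/2}$.

If $f\in\mathcal F_{\rm ReLU}$ and $Z-\Delta$ is centered, unit $j$ contributes at most $\frac12|a_j|\,\mathbb E|w_j^\top(Z-\Delta)|$ to that expectation. If $Z-\Delta$ is also Gaussian, the total is at most $H/\sqrt{2\pi}$.

*Proof.* Project $\Delta/2$ onto the ball of radius $e$ to obtain admissible attacks. Since $f$ is 1-Lipschitz, this costs at most the last term. The bound by $H$ follows from the Lipschitz property of $h$. For ReLU units, use $a(\sigma(v)-\sigma(v'))\le(a(v-v'))_+$, and $\mathbb EX_+=\frac12\mathbb E|X|$ for centered $X$. For Gaussian $X$ this equals $\sqrt{\mathbb EX^2/2\pi}$. Cauchy–Schwarz finishes the proof. ∎

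## B Proof of Theorem 1

We first show that a large robust margin determines the first layer.

**Lemma 3.** Let $f\in\mathcal F$ and $K=1$, or let $f\in\mathcal F_{\rm ReLU}$ and $K=(2\pi)^{-1/2}$ with $Z$ centered Gaussian. Suppose that
$$2M_{\varepsilon-t}(f)\ge K\theta(1-\zeta),$$
where $\zeta\ge0$ and $\kappa(\zeta+\eta)$ is below a small universal constant. Then
$$\|G-G_*\|_*\lesssim\sqrt{\kappa(\zeta+\eta)},\qquad2M_{\varepsilon-t}(f)\le K\theta(1+O(\eta)).$$

*Proof.* **Step 1: an attack adapted to the network.** For $V\succeq0$, let $\Delta_V=V(I+V)^{-1}Z$. This minimizes $\|Z-\Delta\|_V^2+\|\Delta\|^2$ over $\Delta$.

Consider any $\Delta=RZ$ with $\|R\|\le1$ and $\mathbb E\|\Delta\|^2\le4(\varepsilon-2t)^2$. The variable $\|\Delta\|/2$ is $s$-Lipschitz in $g$. Lemma 2 and (4) give
$$2M_{\varepsilon-t}(f)\le KH+2\omega s. \tag{6}$$
Hence $H\ge\theta(1-\zeta-O(\eta))>0$ for every such attack.

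As $\rho$ increases from $0$ to $\infty$, the attack $\Delta_{\rho G}$ moves continuously from zero to the projection of $Z$ onto the range of $G$. That projection has $H=0$, so its second moment exceeds $4(\varepsilon-2t)^2$. We can therefore choose $\rho>0$ such that $V=\rho G$ satisfies
$$\mathbb E\|\Delta_V\|^2=4(\varepsilon-2t)^2 .$$
From now on, $H$ refers to this attack.

**Step 2: comparison with $TZ$.** Completing the square gives
$$\|Z'\|_V^2+\|TZ\|^2=\|Z-\Delta_V\|_V^2+\|\Delta_V\|^2+\|\Delta_V-TZ\|_{I+V}^2 .$$
Also $(I+V)(\Delta_V-TZ)=(V-U)Z'$. Taking expectations,
$$\frac{\rho H^2}{\theta^2}=\operatorname{tr}(VB)-\operatorname{tr}\bigl[B(V-U)(I+V)^{-1}(V-U)\bigr]+\frac{4\varepsilon^2-4(\varepsilon-2t)^2}{\theta^2}. \tag{7}$$
The last term is $O(r\eta)$, by (5) and $2\varepsilon\le D$.

Let $Q$ project onto the $d$ eigenvectors of $A$ with eigenvalue above $\theta/2$. Then $B\succeq Q/4$ and $I-B\succeq\frac34(I-Q)$. Put
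$$X=\|(I+V)^{-1/2}(V-U)Q\|_F,\qquad\bar r=\max(r,\rho).$$
Equation (7) and the lower bound on $H$ imply
$$(\rho-\operatorname{tr}V)+\tfrac34\operatorname{tr}(V(I-Q))+\tfrac14X^2\lesssim\bar r(\zeta+\eta). \tag{8}$$
All three terms on the left are nonnegative.

**Step 3: conversion to trace norm.** Let $Q'$ project onto the column space of $(V-U)Q$, which has dimension at most $d$. Hölder's inequality gives
$$\|(V-U)Q\|_*\le\|Q'(I+V)^{1/2}\|_F\,X\le\sqrt{d+\rho}\,X .$$
Since $U=QUQ$, splitting into blocks gives
$$\|V-U\|_*\le2\|(V-U)Q\|_*+\operatorname{tr}(V(I-Q)).$$
Furthermore, $|\rho-r|\le(\rho-\operatorname{tr}V)+\|V-U\|_*$. Combining these with (8) and $d+\rho\le\kappa\bar r$,
$$\|V-U\|_*+|\rho-r|\lesssim\bar r\sqrt{\kappa(\zeta+\eta)} .$$
The smallness assumption now forces $r/2\le\rho\le2r$. The first claim follows from $r\|G-G_*\|_*\le\|V-U\|_*+|\rho-r|$. Finally, (7) gives $H^2\le\theta^2(1+O(\eta))$, and (6) gives the second claim. ∎

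Next we construct a network that attains this margin.

**Lemma 4.** If $\kappa\eta$ is small enough, there are $\gamma=\frac\theta2(1-O(\eta))$ and $f_0\in\mathcal F$ with $|f_0|\le\gamma$ and the following property. For each $y$, with $P_y$-probability at least $1-\omega$, the function $f_0$ equals $y\gamma$ on the whole $\varepsilon$-ball around $x$.

*Proof.* By Lemma 1, $D$ is the quadratic transport distance between the classes in the seminorm $\|\cdot\|_T$. Let $D_1\le D$ be the corresponding first-order transport distance. We claim that $D_1\ge D-t$.

Under a coupling that attains $D_1$, Markov's inequality gives
$$\mathbb P(\|x_+-x_-\|_T\le D_1+s)\ge\frac s{D_1+s}\ge\frac1{2+r},$$
where we used $D\le\theta(r+1)\le s(r+1)$. Condition on this event. The new marginals have densities at most $2+r$ with respect to $P_\pm$. Since $T\preceq I$, the triangle inequality and (3) yield
$$D\le D_1+s+2s\sqrt{2\log(2+r)}\le D_1+t .$$

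By Kantorovich duality, some function $q$ that is 1-Lipschitz for $\|\cdot\|_T$ has $\mathbb E_+q-\mathbb E_-q=D_1$. Define
$$S_+=\{q\ge\mathbb E_+q-t\},\qquad S_-=\{q\le\mathbb E_-q+t\}.$$
By (4), $P_y(S_y)\ge1-\omega$. Any $x\in S_+$ and $x'\in S_-$ satisfy $\|x-x'\|_T\ge D-3t>0$.

Take $W_*=G_*^{1/2}$. For every vector $v$,
$$\|v\|_T^2=\min_\Delta\bigl\{\|\Delta\|^2+r\|W_*(v-\Delta)\|^2\bigr\}.$$
Thus, for such $x,x'$ and every $\|\Delta\|\le2\varepsilon$,
$$\|W_*(x-x'-\Delta)\|^2\ge\frac{(D-3t)^2-4\varepsilon^2}r\ge\theta^2(1-6C_0\eta)=:4\gamma^2 .$$
Write $S^\varepsilon$ for the closed $\varepsilon$-neighborhood of $S$. The sets $W_*S_+^\varepsilon$ and $W_*S_-^\varepsilon$ are at distance at least $2\gamma$. The required network is
$$f_0(x)=\min\{\operatorname{dist}(W_*x,W_*S_-^\varepsilon),\,2\gamma\}-\gamma .\qquad∎$$

*Proof of Theorem 1.* Lemma 4 gives $\sup M_\varepsilon\ge\gamma(1-2\omega)=\frac\theta2(1-O(\eta))$. Since $M_{\varepsilon-t}\ge M_\varepsilon$, Lemma 3 with $\zeta=0$ gives the matching upper bound. For a $\xi$-optimal network, apply Lemma 3 with $\zeta=\xi+O(\eta)$. If $\kappa\xi$ is not small, the claim follows from $\|G-G_*\|_*\le2$. ∎

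## C Proof of Corollary 1

Let $Q_*$ project onto the range of $G_*$. We have $\operatorname{tr}(\hat QG)\ge\operatorname{tr}(Q_*G)$ and $\|Q_*-\hat Q\|\le1$. Therefore
$$\operatorname{tr}((I-\hat Q)G_*)\le\operatorname{tr}\bigl((Q_*-\hat Q)(G_*-G)\bigr)\le\|G-G_*\|_* .$$
Moreover, $\langle\hat\beta,\mu\rangle\ge\|\hat Q\mu\|-2\|\hat Q(\hat\mu-\mu)\|$. Hence
$$\mathbb E\mathcal R\le\mathbb E\|(I-\hat Q)\mu\|+2\sqrt{m/n}\le\sqrt{\Lambda\|G-G_*\|_*}+2\sqrt{m/n}.$$
Theorem 1 completes the proof. ∎

## D Proofs for ReLU networks

Under Assumption 2, the quantities $s,\kappa,\|U\|$ are $O(1)$. Also $r\asymp\varepsilon^2\asymp d$ and $t=O(\sqrt{\log d})$.

### Proof of Theorem 2(a)

Work in a common eigenbasis of $\Sigma_\pm$. Each coordinate has a pair of class standard deviations. Group the coordinates with $U_{ll}>0$ by the sign of the difference of this pair, and by the cell containing the pair in a square grid of mesh $\tau=d^{-1/3}$. There are $O(\tau^{-2})$ groups.

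For group $k$, let $Q_k$ be its projector, $d_k$ its size, $\epsilon_k$ its sign, and $v_k$ its smallest entry of $U$. Put $\lambda_k=\mathbb E\|Q_kg\|$, so that $d_k-1\le\lambda_k^2\le d_k$. Consider
$$f_1(x)=\frac1{\sqrt{2\pi}\,r}\sum_k\epsilon_kv_k\lambda_k\|Q_kx\| .$$
For $w$ uniform on the unit sphere of the range of $Q_k$,
$$\|Q_kx\|=\sqrt{2\pi}\,\lambda_k\,\mathbb E_w\sigma(w^\top x).$$
So $f_1$ is a mixture of unit-norm ReLUs with total mass $\sum_kv_k\lambda_k^2/r\le1$. Discretizing the spheres approximates it by members of $\mathcal F_{\rm ReLU}$, with error an arbitrarily small multiple of $\|x\|$.

The expectations of $\|Q_kx\|$ under the two classes differ, in the direction $\epsilon_k$, by at least $\lambda_k(\theta(1+v_k)-2\tau)$. Entries of $U$ within a group differ by $O(\tau)$. Consequently
$$2M_0(f_1)\ge\frac{\theta(r+\|U\|_F^2)-O(\tau d+\tau^{-2})}{\sqrt{2\pi}\,r}.$$
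The Lipschitz constant of $f_1$ is at most $\|U\|_F/(\sqrt{2\pi}\,r)$, and $2\varepsilon=\theta\|U\|_F$. It follows that
$$2\sup_{\mathcal F_{\rm ReLU}}M_\varepsilon\ge2M_\varepsilon(f_1)\ge\frac\theta{\sqrt{2\pi}}-O(d^{-1/3}). \tag{9}$$
Lemma 3 with $\zeta=\xi+O(d^{-1/3})$ proves (a). ∎

### Proof of Theorem 2(b)

Discard units with $w_j=0$, and write
$$m_j=\|w_j\|^2,\qquad\hat w_j=w_j/\|w_j\|,\qquad\beta_j=b_j/\|w_j\| .$$
Then $G=\sum_jm_j\hat w_j\hat w_j^\top$ and $\phi_j(x)=\sqrt{m_j}\,\sigma(\hat w_j^\top x+\beta_j)$.

**Step 1: removing units of negligible mass.** Apply Lemma 2 with $\Delta=(1-t/\varepsilon)TZ$. By (4), the clipping term is $o(1)$. Each unit contributes at most $m_j(\theta+o(1))/\sqrt{2\pi}$.

The points $x_\pm\mp\Delta/2$ are centered Gaussians with bounded covariance. Hence, for a large constant $C_1$, a unit with $\beta_j<-C_1$ contributes at most $m_j\theta/(2\sqrt{2\pi})$. By (9), such units have total mass $o(1)$.

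Within the range of $Q_*$, let $\Pi$ be the spectral projector of $Q_*GQ_*$ for eigenvalues at most $2\|G_*\|$. Then
$$\operatorname{tr}((Q_*-\Pi)G)\le2\operatorname{tr}\bigl((Q_*-\Pi)(G-G_*)\bigr).$$
Together with (a), this gives $\operatorname{tr}((I-\Pi)G)=o(1)$.

Let $J$ consist of the units with $\beta_j\ge-C_1$ and $\|\Pi\hat w_j\|\ge1/2$. For $j,l\in J$, put
$$u_j=\frac{\Pi\hat w_j}{\|\Pi\hat w_j\|},\qquad\rho_{jl}=u_j^\top u_l,\qquad\tilde G=\sum_{j\in J}m_ju_ju_j^\top .$$
Since $\|\hat w_j-u_j\|\le\sqrt2\|(I-\Pi)\hat w_j\|$, we obtain
$$\sum_{j\notin J}m_j+\sum_{j\in J}m_j\|\hat w_j-u_j\|^2=o(1),\qquad\|\tilde G-G_*\|_*=o(1). \tag{10}$$
Also $\|\tilde G\|\le8\|G_*\|\lesssim1/d$. Thus, for all real numbers $c_j$,
$$\Bigl\|\sum_Jm_jc_ju_j\Bigr\|^2\lesssim\frac1d\sum_Jm_jc_j^2. \tag{11}$$

**Step 2: the units are incoherent.** Put $I_k=\sum_{j,l\in J}m_jm_l|\rho_{jl}|^k$. We have $I_2=\|\tilde G\|_F^2\lesssim1/d$. We claim that $I_4=o(1/d)$.

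The variables $g_j=u_j^\top Z'/\theta$ are standard Gaussians with correlations $\rho_{jl}$. Let
$$\chi(v)=2\Phi(v)-1-v/\sqrt\pi,\qquad\psi=d\sum_Jm_j\chi(g_j)u_j .$$
The function $\chi$ is Lipschitz and is orthogonal to $1$ and $v$ under the Gaussian measure. So $\psi$ is centered and uncorrelated with $Z$. By (11), $\mathbb E\|\psi\|^2\lesssim d$. The bound on $\|\tilde G\|$ makes $\psi$ an $O(1)$-Lipschitz function of $g$, and hence
$$\mathbb E(w^\top\psi)^2\lesssim\|w\|^2\quad\text{for every }w. \tag{12}$$
Write $2\Phi(v)-1=\mathbb E\operatorname{sign}(v+g')$ for an independent standard normal $g'$. The arcsine formula for Gaussian signs then gives
$$\rho_{jl}\,\mathbb E[\operatorname{sign}(g_j)\chi(g_l)]=\frac{2\rho_{jl}}\pi\Bigl(\arcsin\frac{\rho_{jl}}{\sqrt2}-\frac{\rho_{jl}}{\sqrt2}\Bigr)\gtrsim\rho_{jl}^4. \tag{13}$$

Fix a small $\tau>0$, and use the attack
$$\Delta=(1-C_2\tau^2)TZ+\tau\psi .$$
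For a suitable constant $C_2$, we have $\mathbb E\|\Delta\|^2\le4\varepsilon^2(1-\tau^2)$. The variance of $\|\Delta\|$ is $O(1)$ and $\varepsilon\to\infty$, so the clipping term in Lemma 2 is $o(1)$. Since $TZ$ has bounded covariance, that lemma yields
$$2M_\varepsilon(f)\le\frac12\sum_jm_j\mathbb E|X_j-\tau Y_j|+O(\tau^2)+o(1),$$
where $X_j=\hat w_j^\top Z'$ and $Y_j=\hat w_j^\top\psi$. Units outside $J$ contribute $o(1)$, by (10) and (12).

For $j\in J$, use
$$|X_j-\tau Y_j|\le|X_j|-\tau Y_j\operatorname{sign}X_j+2\tau|Y_j|\mathbf 1\{|X_j|\le\tau|Y_j|\}.$$
The Gaussian $X_j$ has standard deviation in $[\theta/2,\theta]$. Therefore
$$\mathbb P(|X_j|\le\tau|Y_j|)\le\mathbb P(|X_j|\le\tau^{2/3})+\mathbb P(|Y_j|\ge\tau^{-1/3})\lesssim\tau^{2/3}.$$
By Cauchy–Schwarz, the indicator term has expectation $O(\tau^{4/3})$.

The signs of $X_j$ and $g_j$ differ with probability $O(\|\hat w_j-u_j\|)$. With (12), replacing $\hat w_j$ by $u_j$ changes $\mathbb E[Y_j\operatorname{sign}X_j]$ by $O(\|\hat w_j-u_j\|^{1/2})$. Summing, and using (10) and (13), gives a constant $c'>0$ such that
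$$2M_\varepsilon(f)\le\frac\theta{\sqrt{2\pi}}-c'\tau dI_4+O(\tau^{4/3})+o(1).$$
Comparison with (9) shows that $\limsup dI_4\lesssim\tau^{1/3}$. Letting $\tau\downarrow0$ proves the claim.

**Step 3: decoding.** The Hermite expansion of a shifted ReLU can be written as
$$\sigma(v+\beta_j)=e_j+q_j\bigl(v+R_j(v)\bigr),\qquad q_j=\Phi(\beta_j)\ge\Phi(-C_1).$$
Here $R_j$ contains only degrees two and higher, and has Gaussian $L^2$ norm $O(1)$. Define
$$L(\phi)=r\sum_J\frac{\sqrt{m_j}}{q_j}\bigl(\phi_j-\sqrt{m_j}\,e_j\bigr)u_j .$$
By (11), its linear part has norm $O(\sqrt d)$.

Let $x\sim N(0,I)$. By (10) and (11), replacing $\hat w_j$ by $u_j$ inside each activation changes $L(\phi(x))$ by $o(d)$ in mean square. The resulting vector is
$$r\tilde Gx+r\sum_Jm_jR_j(u_j^\top x)u_j .$$
Since $|\mathbb ER_j(u_j^\top x)R_l(u_l^\top x)|\lesssim\rho_{jl}^2$, the second term has mean square
$$O(r^2I_3)\le O\bigl(r^2\sqrt{I_2I_4}\bigr)=o(d).$$
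For the first term,
$$\mathbb E\|r\tilde Gx-Ux\|^2\le r^2\|\tilde G-G_*\|\,\|\tilde G-G_*\|_*=o(d).\qquad∎$$

### Proof of Theorem 2(c)

The inverse of $U$ on $\mathcal E$ is bounded. Use the score
$$\langle U^{-1}\mu,L(\phi(x))\rangle=\mu^\top x+e_\mu(x).$$
By (b) and $\dim\mathcal E\gtrsim d$, we have $\mathbb E_\mu\mathbb E_{N(0,I)}e_\mu^2=o(1)$. Cauchy–Schwarz with the Gaussian likelihood ratio gives
$$\mathbb E_{N(\pm\mu,I)}|e_\mu|\le e^{\varrho^2/2}\bigl(\mathbb E_{N(0,I)}e_\mu^2\bigr)^{1/2}.$$
Thus $e_\mu\to0$ in probability on the random target. Since $y\mu^\top x\sim N(\varrho^2,\varrho^2)$, the expected error tends to $\Phi(-\varrho)$. ∎

### Proof of Proposition 1

Lemma 2 with $\Delta=0$ gives
$$2M_0(f)\le\|WA\|_F/\sqrt{2\pi}\le\|A\|/\sqrt{2\pi}. \tag{14}$$
A single unit $\pm\sigma(u^\top x)$, with $u$ the top eigenvector, attains the bound. Equality forces every row of $W$ to be parallel to $u$. The best target classifier based on $u^\top x$ has error $\Phi(-|u^\top\mu|)$, and $\mathbb E(u^\top\mu)^2\le\varrho^2/\dim\mathcal E$. ∎

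### Proof of Remark 2

By Jensen's inequality, the adversarial risk for the loss $\ell$ is at least $\ell(M_\varepsilon(f))$. The robust margin of $f_0$ converges in $L^1$ to $\theta/2$. The network $f_1$ has Lipschitz constant $o(1)$. After an output bias is added to equalize the two classes, its robust margin converges in $L^1$ to $\theta/(2\sqrt{2\pi})$. These are the limiting optimal margins in the two classes, by Lemma 3. Comparing risks and using strict monotonicity of $\ell$ proves the first claim.

At $\varepsilon=0$, choose a single group with $d_k\to\infty$, mesh tending to zero, and eigenvalues $\|A\|-o(1)$. Compare in the same way with $\epsilon_k\|Q_kx\|/(\sqrt{2\pi}\lambda_k)$ plus an output bias. This gives $2M_0(f)\ge\|A\|/\sqrt{2\pi}-o(1)$, and (14) proves the second claim. ∎

## E Proofs for pseudo-labeling

The next lemma says that a little extra attack radius turns a bound on average into a bound at almost every point.

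**Lemma 5.** If $q$ is 1-Lipschitz and $x\sim P_\pm$, then
$$\mathbb E\Bigl(\min_{\|\delta\|\le t}q(x+\delta)-\mathbb Eq\Bigr)_+\le2\omega s .$$

*Proof.* Let $S=\{q\le\mathbb Eq+\omega s\}$. Cantelli's inequality gives $P_\pm(S)\ge\omega^2/2$. The function $\operatorname{dist}(x,S)$ vanishes on $S$, so its lower tail bound implies
$$\mathbb E\operatorname{dist}(x,S)\le s\sqrt{2\log(2/\omega^2)}\le t/2 .$$
Moving toward a nearest point of $S$ shows that
$$\min_{\|\delta\|\le t}q(x+\delta)\le\mathbb Eq+\omega s+(\operatorname{dist}(x,S)-t)_+ .$$
Now apply (4). ∎

*Proof of Theorem 3.* For $v\in\{\pm1\}$, define
$$q_v(x)=\min_{\|\delta\|\le\varepsilon-t}vf(x+\delta),\qquad c_y=\mathbb E[q_y(x)\mid y].$$
Since $q_{-y}\le-q_y$, we have $\mathbb E[q_v\mid y]\le vy\,c_y$ for both values of $v$. Apply Lemma 5 to both functions $q_v$ under each class. This gives, for either value of $\tilde y$,
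$$\min_{\|\delta\|\le\varepsilon}\tilde yf(x+\delta)\le\tilde yy\,c_y+e_y(x),\qquad e_y\ge0,\quad\mathbb E[e_y\mid y]\le4\omega s .$$
Balance implies $\mathbb E[\tilde yy\mid y]=\alpha$. Taking expectations,
$$\tilde M_\varepsilon(f)\le\alpha M_{\varepsilon-t}(f)+4\omega s .$$

On the other hand, the network of Lemma 4 has $\tilde M_\varepsilon(f_0)\ge(\alpha-2\omega)\gamma$. Since $\omega/\alpha\le1/(2+r)$, it follows from (5) that every $\xi$-optimal network satisfies
$$2M_{\varepsilon-t}(f)\ge\theta(1-\xi-O(\eta)).$$
Lemma 3 gives the claim, exactly as in the proof of Theorem 1. ∎

*Proof of Proposition 2.* Let $\tilde y=y$ with probability $\alpha$, and $\tilde y=\operatorname{sign}(u^\top x)$ otherwise. This teacher is balanced and has $\mathbb Ey\tilde y=\alpha$.

Both classes are invariant under reflection of the coordinate $u^\top x$. Pairing each point with its reflection gives
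$$\mathbb E[\operatorname{sign}(u^\top x)f(x)]\le\sqrt{2/\pi}\,\|Wu\| .$$
Lemma 2 gives $M_0(f)\le\|A\|/2$. Hence
$$\tilde M_0(f)\le\alpha\|A\|/2+(1-\alpha)\sqrt{2/\pi}\,\|Wu\| .$$
The network $u^\top x$ has objective $(1-\alpha)\sqrt{2/\pi}$. Every maximizer must therefore have $\|Wu\|\ge1-O(\alpha)$. ∎
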